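# The communication cost of lossless rank regression for distributed massive datasets

Claude

*Autonomous unpublished manuscript*

**Abstract** Distributed versions of rank regression share the limiting distribution of the global estimator, but they do not return that estimator. This paper asks how much communication is needed to return it when $N$ observations are divided equally among $K$ machines, which may broadcast for any number of rounds. We assume a bounded design of fixed dimension that is continuous or categorical, and i.i.d. errors with finite Fisher information and a moment of some positive order. We also let $K$ exceed every power of $\log N$, with $N/K\ge\log^2N$. For data stored with $O(\log N)$ digits, exact computation then takes $(1-\pi+o(1))\log_2K$ bits per observation on average, where $\pi$ is the limiting share of the most frequent covariate vector. With a fraction $t\in(0,1)$ of this budget, the smallest mean squared distance to the global estimator is $N^{-3}K^{1-t+o(1)}$. The lower bounds hold even if the design, the error density and the true coefficients are known.

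**Keywords** Massive data · Rank regression · Communication complexity · Lossless computation

## 1 Introduction

When a dataset is spread over many machines, the natural benchmark for a statistical procedure is the estimator that one computer would obtain from all the data. For least squares this benchmark is reached exactly: the average of the local estimators, weighted by the local Gram matrices, equals the global estimator. For smooth, strongly convex additive losses, iterative methods approach it geometrically while exchanging only a few vectors per round (Jordan et al., 2019; Fan et al., 2023).

Rank regression (Jurečková, 1971; Jaeckel, 1972), abbreviated to $R^2$, combines robustness with high efficiency, but its loss compares observations held by different machines. Luan et al. (2022) applied the Gram-weighted average to local rank estimators. Their distributed rank regression ($DR^2$) is designed to have the same limiting distribution as the global estimator when $K=o(\sqrt N)$. Iterative methods for a smoothed rank loss were developed by Zhang et al. (2026), again with statistical equivalence as the goal. Cormode and Markov (2023) approximate the related area under the ROC curve in a federated setting. None of these works determines what it costs to obtain the global rank estimator itself.

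The closest lower bounds come from communication complexity. Gopalan et al. (2025) consider two parties holding arbitrary distributions. They show that estimating the Mann–Whitney probability within $\varepsilon$ takes $\varepsilon^{-2/3}$ bits in the worst case, up to logarithmic factors. For $K$ broadcasting parties, Phillips et al. (2012) and Braverman and Oshman (2015) found costs of order $\log K$ per coordinate for bitwise OR and for set disjointness. The reason is that naming a party takes $\log K$ bits, and that idea also underlies our result. These bounds use inputs chosen to be hard, and they do not identify leading constants. They leave open whether data from an ordinary linear model are easy, especially as only $p$ coefficients are wanted.

We show that such data are not easy, and we find the leading constant. Under the conditions listed in the abstract, a continuous design requires $(1+o(1))N\log_2K$ bits. This is the cost of announcing, for each position in the pooled ranking of the residuals, which machine holds that residual. A categorical design permits exactly one first-order saving: the most frequent category can be left out of the announcement. Below this threshold we determine the optimal error up to a factor $K^{o(1)}$.

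Section 2 gives the lower bound and the matching procedure. Section 3 specializes them to standard designs, and Sect. 4 discusses what remains open. All proofs are in the Appendix.

## 2 Recovering the global rank regression estimator

### 2.1 A brief review of rank regression

Consider the model
$$Y_i=X_i^T\beta_0+\epsilon_i,\qquad i=1,\dots,N,$$
with $X_i\in\mathbb R^p$ and $p$ fixed. Each of $K$ machines stores $n=N/K$ observations. Put $e_i(\beta)=Y_i-X_i^T\beta$, $e_{ij}=e_i-e_j$ and $X_{ij}=X_i-X_j$. The rank loss and the rank score are
$$D(\beta)=\sum_{i<j}|e_{ij}(\beta)|,\qquad S(\beta)=\sum_{i<j}X_{ij}\,\mathrm{sgn}\,e_{ij}(\beta).$$
The global $R^2$ estimator $\hat\beta$ is any measurable minimizer of $D$ over the parameter space $\mathscr H$. Throughout, $\ell=\log N$.

### 2.2 A lower bound for distributed rank regression

A *protocol* lets the machines write bits on a board that all can read. At each step, the board and a public random seed determine whether to stop and, if not, which machine writes next. The bit may depend on the board, on that machine's data and on its public and private seeds. At the end, the master computes an output $\tilde\beta$ from the board and the public seed. The *cost* is the expected number of bits written.

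**Remark 2.1** Rounds and computation are unrestricted. Messages from the master are free, since they are functions of the board. Thus one-shot and iterative methods are both covered, once their messages are rounded to finite precision.

We use the following conditions.

(A1) The $X_i$ are nonrandom and uniformly bounded. Their empirical distribution converges weakly to a law $G$ with nonsingular covariance matrix.

(A2) $\mathscr H=[-H,H]^p$ for an integer $H$, and $\beta_0$ is an interior point.

(A3) The errors are i.i.d. with an absolutely continuous density $f$, and $I_f=\int (f')^2/f<\infty$.

The covariates may be allocated to the machines in any way. Let
$$\pi=\max_xG(\{x\})\in[0,1).$$

**Theorem 1** *Assume (A1)–(A3) and fix $0<\delta<1-\pi$. There is $c>0$ such that the following holds for all large $N$ and all $K$ and $s$ with $\ell^7\le s\le K/\ell^5$. Every protocol whose cost is at most*
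$$(1-\pi-\delta)\,N\log_2\frac{K}{s\ell^5}\tag{1}$$
*satisfies $E\|\tilde\beta-\hat\beta\|^2\ge c\,s/N^3$. The protocol may depend on the whole design, on $f$ and on $\beta_0$.*

To interpret (1), cut the residual axis into cells holding about $s$ observations each. A machine occupies about $n$ of the $N/s$ cells, and saying which ones takes about $\log_2(K/s)$ bits per observation. Under the budget (1), more than a share $\pi$ of the observations stay unlocated. Many cells then contain unlocated observations with different covariates. Their comparisons leave a variance of order $Ns$ in the score. The main work is to show that no encoding can correlate the unlocated observations so that these contributions cancel.

**Remark 2.2** If $K\ge\ell^{13}$, Theorem 1 shows that every protocol of cost $O(N)$ has
$$E\|\tilde\beta-\hat\beta\|^2\ge \frac{c}{N^2n\ell^5}.$$
This covers $DR^2$ with numbers sent to $O(\ell)$ digits. It also covers any method that sends $O(\ell)$ bits per machine in each of $n/\ell$ rounds. When $n/\ell^2\to\infty$, no such method converges geometrically to $\hat\beta$ in mean square at a rate independent of $N$.

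### 2.3 Lossless distributed rank regression

For the matching procedure we add one condition.

(A4) $n\ge\ell^2$, and $E|\epsilon_1|^\alpha<\infty$ for some $\alpha>0$. The design is either *continuous*, meaning that $G$ has no atoms, or *categorical*, meaning that all $X_i$ lie in a fixed finite set.

Fix $a\ge3$. The *stored data* are the data rounded to $\lceil a\log_2N\rceil$ binary places. A protocol is *lossless* if it always returns an exact minimizer over $\mathscr H$ of the rank loss of the pooled stored data. The procedure below uses the stored data only.

Two devices are needed. The first is a public subsample. Each observation is written in full on the board, independently with probability $1/\lceil\ell\rceil$. Let $\xi_i=\lceil\ell\rceil$ if observation $i$ is written and $\xi_i=0$ otherwise. For a set $\mathcal P$ of pairs, let $S_{\mathcal P}$ be the part of the score coming from $\mathcal P$, and put
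$$\hat S_{\mathcal P}(\beta)=\sum_{\{i,j\}\in\mathcal P}(\xi_i+\xi_j-\xi_i\xi_j)\,X_{ij}\,\mathrm{sgn}\,e_{ij}(\beta).\tag{2}$$
Every nonzero term involves a public observation, so a single machine can evaluate it. This is a finite-population version of the debiasing device of Gopalan et al. (2025).

The second device is *descent* with an approximate score $\tilde S$. Let $\mathscr H_N=\mathscr H\cap N^{-3}\mathbb Z^p$. One step projects $\beta+\tilde S(\beta)/(\Lambda N^2)$ onto $\mathscr H$ and rounds it to $\mathscr H_N$, where $\Lambda$ is a large constant. A descent consists of $C\ell$ steps.

In a continuous design, call every observation *listed*. In a categorical design, list all observations outside one category of $G$-probability $\pi$.

*Step 1.* Descend from $0$, using (2) over all pairs. Call the result $\beta^{(1)}$.

*Step 2.* Use bins of width $h=s/N$. Each machine posts the sorted bins of its listed residuals at $\beta^{(1)}$, without saying which observation is which. In a categorical design it appends their categories. Let $\mathcal P$ consist of all pairs, listed or not, whose bins are equal or adjacent. Descend from $\beta^{(1)}$ using
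$$\tilde S(\beta)=S_{\mathcal P^c}(\beta^{(1)})+\hat S_{\mathcal P}(\beta).$$
Call the result $\beta^{(2)}$.

*Step 3.* Update the lists to bins of width $h'=1/(N\ell)$ at $\beta^{(2)}$, and define $\mathcal P'$ correspondingly. Post in full both members of every pair in $\mathcal P'$ that has a listed member, and compute $S_{\mathcal P'^c}(\beta^{(2)})$. The master now knows the loss near $\beta^{(2)}$ up to an additive constant, and minimizes it. If this fails to certify a global minimizer, all data are posted.

**Theorem 2** *Assume (A1)–(A4) and $K\ge\ell^7$.*

*(a) For $\ell^7\le s\le K$, Steps 1–2 cost at most $(1-\pi+o(1))N\log_2(K/s)+CN\log\ell$, and*
$$E\|\beta^{(2)}-\hat\beta\|^2\le C\ell^6s/N^3.$$

*(b) With $s=\ell^7$, Steps 1–3 are lossless and cost at most $(1-\pi+o(1))N\log_2K+CN\log\ell$.*

The procedure needs sufficiently large tuning constants and, in a categorical design, the set of categories and the most frequent one. It does not otherwise use $f$, $G$ or $\beta_0$. Combining the two theorems gives our main result.

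**Theorem 3** *Assume (A1)–(A4) and $\log K/\log\log N\to\infty$. Put $B_N=(1-\pi)N\log_2K$.*

*(a) The smallest cost of a lossless protocol is $(1+o(1))B_N$.*

*(b) Let $\mathcal R_N(t)$ be the infimum of $E\|\tilde\beta-\hat\beta\|^2$ over protocols of cost at most $tB_N$. For fixed $t$,*
$$\mathcal R_N(t)=\begin{cases}N^{-3}K^{1-t+o(1)},&0<t<1,\\ O(N^{-4}\ell^4),&t>1.\end{cases}$$

On the logarithmic scale, each further bit per listed observation halves the mean squared error until it reaches about $N^{-3}$. The error then drops by nearly another factor $N$, and exact computation becomes possible.

## 3 Applications to standard designs

In these examples the conditions of Theorem 3 are assumed.

**Example 1** (A continuous covariate). If at least one covariate has a continuous limiting distribution, then $\pi=0$. Lossless rank regression costs $(1+o(1))\log_2K$ bits per observation, whatever $p$ and $f$ are. The answer is the same for homogeneous and heterogeneous machines. Lossless least squares needs only $O(\ell)$ bits per machine.

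**Example 2** (Two samples). Let $X_i\in\{0,1\}$, with group sizes $N_1\le N_2$. Then $\hat\beta$ is the shift estimator of Hodges and Lehmann (1963), and its lossless cost is $(1+o(1))N_1\log_2K$. By contrast, bisection finds the difference of the two sample medians with $O(\ell^2)$ bits per machine. A robust, nonsmooth loss is therefore not expensive in itself. The cost comes from the comparisons across machines.

**Example 3** (The rank-sum test). In Example 2 let $\beta_0=0$. Then $S(0)$ is an affine function of the Wilcoxon–Mann–Whitney statistic. Proposition 1 in the Appendix, with $\check\beta=0$ and $s=\ell^7$, shows that evaluating this single number exactly costs at least $(1-o(1))N_1\log_2K$ bits under the null hypothesis.

## 4 Concluding remarks

Under the conditions of Theorem 3, computing the global rank estimator costs as much as merging the sorted residuals of the listed observations. The distances involved are far below the sampling error $N^{-1/2}$, so there is no conflict with the first-order efficiency of cheaper methods. The results are asymptotic, and the overhead of order $\log\log N$ bits per observation need not be small at usual sample sizes.

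Three cases are not settled here. For other designs with atoms, such as a single zero-inflated covariate, Theorem 1 gives the constant $1-\pi$, while listing all observations gives the constant $1$. We have not determined the cost when $K$ is bounded by a power of $\log N$. Finally, our lower bound concerns mean squared error, so it does not cover protocols that may fail with a fixed positive probability.

## Appendix: Technical proofs

Constants $c,C$ do not depend on $N$, $K$, $s$ or the protocol, and $N$ is large. "With high probability" (w.h.p.) means with probability $1-O(N^{-10})$.

### A.1 Preliminaries

We use two published inequalities, each valid for $x\ge1$.

(I1) Let the kernels $g_{ij}(\epsilon_i,\epsilon_j)$ be bounded by $b_1$. Suppose that, given either argument, each has mean zero and second moment at most $b_2^2$. Then
$$P\Big\{\Big|\sum_{i<j}g_{ij}\Big|>C\big(Nb_2x+\sqrt N\,b_2x^{3/2}+b_1x^2\big)\Big\}\le Ce^{-x}.$$
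This follows from Theorem 3.3 of Giné et al. (2000) and the decoupling inequality of de la Peña and Montgomery-Smith (1995).

(I2) If the $z_i$ are independent, centered and bounded by $b$, then
$$P\Big\{\Big|\sum_{i<j}a_{ij}z_iz_j\Big|>Cb^2x\Big(\sum_{i<j} a_{ij}^2\Big)^{1/2}\Big\}\le2e^{-x}.$$
This follows from the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

By (A3), $f$ is bounded and
$$\|\sqrt{f(\cdot+u)}-\sqrt f\|_2\le|u|\sqrt{I_f}/2.\tag{3}$$
The density $f_*$ of $\epsilon_1-\epsilon_2$ is bounded and continuous, with $f_*(0)>0$.

**Lemma 1** *Under (A1)–(A3) there are constants $0<\lambda\le\Lambda$ such that w.h.p. the following hold.*

*(a) For all $\beta\in\mathscr H$ and $h\ge0$, at most $C(N^2h+\ell^2)$ pairs have $|e_{ij}(\beta)|\le h$.*

*(b) $\|\hat\beta-\beta_0\|\le C\sqrt{\ell/N}$.*

*(c) For each $\beta\in\mathscr H$ there is a symmetric matrix $A$ with eigenvalues in $[\lambda,\Lambda]$ such that*
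$$\|N^{-2}S(\beta)+A(\beta-\hat\beta)\|\le\tfrac\lambda2\|\beta-\hat\beta\|+C\ell^2/N^2.$$

*(d) The stored data also satisfy (a). Their score is within $C\ell^2$ of $S$ on $\mathscr H$, and every minimizer of their loss is within $C\ell^2/N^2$ of $\hat\beta$.*

*Proof.* Let $U=\sum_{i<j}g_{ij}(\epsilon_i,\epsilon_j)$, where $|g_{ij}|\le C$ and, given either argument, $g_{ij}\neq0$ with probability at most $d\le1$. In the Hoeffding decomposition of $U$, the linear part has $N$ independent terms bounded by $CNd$. The degenerate part satisfies (I1) with $b_2=C\sqrt d$. Hence, outside an event whose probability is any prescribed power of $1/N$,
$$|U-EU|\le C\big(N^{3/2}d\sqrt\ell+N\sqrt d\,\ell+\ell^2\big).\tag{4}$$

Apply (4) to the count in (a), for $\beta\in\mathscr H_N$ and dyadic $h\in[N^{-3},1]$. Monotonicity in $h$ and rounding of $\beta$ then give (a). In particular, moving $\beta$ by $O(N^{-3})$ changes $S(\beta)$ by at most $C\ell^2$.

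Next,
$$-\nabla ES(\beta)=2\sum_{i<j}X_{ij}X_{ij}^T\,f_*\{X_{ij}^T(\beta-\beta_0)\}.$$
This matrix lies between $0$ and $CN^2I$ everywhere. It is at least $cN^2I$ on a fixed ball of radius $2r_0$ about $\beta_0$. If $\|\beta'-\beta_0\|\le r_0$, a fixed fraction of any segment in $\mathscr H$ starting at $\beta'$ lies in that ball. Thus $ES(\beta)-ES(\beta')=-N^2A(\beta-\beta')$ with $A$ as in (c).

Apply (4) to $S(\beta)-S(\beta')$ on the grid, with $d\le C\|\beta-\beta'\|$. The arithmetic–geometric mean inequality and rounding give, for all $\beta\in\mathscr H$ and all such $\beta'$,
$$\|S(\beta)-S(\beta')+N^2A(\beta-\beta')\|\le\tfrac\lambda2N^2\|\beta-\beta'\|+C\ell^2.\tag{5}$$
Also $\|S(\beta_0)\|\le CN^{3/2}\sqrt\ell$ by (4).

At most $C\ell^2$ pairs are tied at $\hat\beta$, so optimality gives
$$S(\hat\beta)^T(\hat\beta-\beta_0)\ge-C\ell^2\|\hat\beta-\beta_0\|.$$
Together with (5) at $\beta'=\beta_0$, this proves (b). Hence $\hat\beta$ is interior and $\|S(\hat\beta)\|\le C\ell^2$. Now (5) at $\beta'=\hat\beta$ proves (c).

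Rounding the data moves covariates and residuals by $O(N^{-3})$, which gives the first two claims of (d). The preceding paragraph therefore applies to any minimizer $\beta^*$ of the stored loss and yields $\|S(\beta^*)\|\le C\ell^2$. Part (c) completes the proof. ∎

### A.2 Proof of Theorem 1

**Proposition 1** *Under the assumptions of Theorem 1, there is a unit vector $v$ with the following property. Fix $C_0$, and let $\check\beta$ be a function of the board and the seeds with values in*
$$\mathscr H_N^0=\{\beta\in\mathscr H_N:\|\beta-\beta_0\|\le C_0\sqrt{\ell/N}\}.$$
*Then $E\,\mathrm{Var}\{v^TS(\check\beta)\mid\text{board, seeds}\}\ge cNs$.*

To deduce Theorem 1, project $\tilde\beta$ onto the ball in Lemma 1(b) and round it to a grid point $\check\beta$. By Lemma 1(b,c), w.h.p.
$$\|S(\check\beta)\|\le CN^2\|\tilde\beta-\hat\beta\|+C\ell^2.$$
Since always $\|S\|\le CN^2$, the proposition gives $cNs\le CN^4E\|\tilde\beta-\hat\beta\|^2+C\ell^4$, as required.

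*Proof of Proposition 1.* Put $\theta=\delta/10$ and $\eta=\ell^{-4}$.

**Step 1: types and cells.** Let $X,X'$ be independent with law $G$. By Fubini's theorem, some unit vector $v$ satisfies $P(v^TX=v^TX',\,X\ne X')=0$. Every atom of $v^TX$ then comes from a single atom of $G$, so it has mass at most $\pi$.

Write $x_i=v^TX_i$. There is $w>0$ such that, for large $N$, no interval of length $2w$ contains more than $(\pi+\theta)N$ of the $x_i$. Otherwise a sequence of shrinking intervals would produce an atom of mass at least $\pi+\theta$. Divide the range of the $x_i$ into $T$ intervals of length $w$, called *types*. Values in distinct nonadjacent types differ by at least $w$.

Divide $\mathbb R$ into consecutive intervals $I_1,\dots,I_M$ of equal $f$-probability, called *cells*, where $M=\lceil N/s\rceil$. Then $M\to\infty$. By (3) and $s/\ell\to\infty$,
$$P\{e_i(\beta)\in I_m\}=(1+o(1))\,s/N\tag{6}$$
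uniformly in $i$, $m$ and $\beta\in\mathscr H_N^0$.

Let $U_{mm'}$ count the ordered pairs $i\ne i'$ on a common machine with $e_i\in I_m$ and $e_{i'}\in I_{m'}$, where $m=m'$ is allowed. Let $\mathcal E$ be the event that, for all $\beta\in\mathscr H_N^0$:

(E1) each cell holds at most $2s$ residuals, and at most $(\pi+2\theta)s$ from any two adjacent types;

(E2) no machine has more than $\ell$ residuals in one cell;

(E3) $U_{mm'}\le C\eta s$ for all $m,m'$.

Then $\mathcal E$ holds w.h.p. Indeed, (E1) and (E2) follow from (6) and Chernoff's bound. The count $U_{mm'}$ is a sum of independent contributions of the machines, with total mean at most $4s^2/K\le\eta s$. On (E2) each contribution is at most $\ell^2$. Chernoff's bound for the contributions truncated at $\ell^2$ gives (E3), because $\eta s\ge\ell^3$.

**Step 2: conditioning.** From now on, residuals are evaluated at $\check\beta$. Let $\zeta_{km\tau}$ indicate that machine $k$ has a residual of type $\tau$ in cell $m$.

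Given all seeds, the datasets producing a given board form a product set over the machines. The machines therefore remain independent given the board and the seeds. The possible boards form a prefix-free set, so their conditional entropy is at most the cost $B$.

We weaken the dependence within machines by the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Independently on each machine, order the observations at random and draw $r$ uniformly from $\{0,\dots,\lceil\theta n\rceil-1\}$. Reveal, or *pin*, the first $r$ errors. At most $\theta N$ errors are pinned.

Let $Q$ be the law of the errors given the board, the seeds, and the pinned indices and values. It is a product over the machines. We establish three properties of $Q$.

First, let $I_Q$ denote mutual information under $Q$, and put
$$\mathcal I=\sum_{k,m,\tau}\ \sum_{i\text{ on }k}I_Q(\zeta_{km\tau};e_i).$$
Fix the board, the seeds and one indicator $\zeta$ of machine $k$. For the ordering $i_1,\dots,i_n$, the chain rule gives
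$$\sum_{r<\lceil\theta n\rceil}I(\zeta;e_{i_{r+1}}\mid e_{i_1},\dots,e_{i_r})\le H(\zeta).$$
The index $i_{r+1}$ is uniform among the unpinned ones. Hence the average of $\sum_iI_Q(\zeta;e_i)$ over the pinning is at most $H(\zeta)/\theta$. The $MT$ indicators of a machine have means summing to at most $n$. By concavity, their entropies sum to at most $n\log(eMT/n)\le Cn\ell$. Therefore
$$E\,\mathcal I\le CN\ell.\tag{7}$$

Second, put $q_{km\tau}=Q(\zeta_{km\tau}=1)$. Call the triple $(k,m,\tau)$ *exposed* if $q_{km\tau}>\eta$, and *hidden* otherwise. A machine has at most $n/\eta$ exposed triples. Let $Z$ count the unpinned observations that fall in exposed triples.

Let $P_0$ keep the pinned errors fixed and draw the others independently from $f$. By (6), under $P_0$ the count $Z$ is a sum of independent indicators with means at most $p_0=2s\ell^4/K<1$. Thus $E_{P_0}p_0^{-Z}\le2^N$. The variational inequality for relative entropy, measured in bits, gives
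$$\log_2(1/p_0)\,E_QZ\le \mathrm{KL}(Q\|P_0)+N.$$
The mean of $\mathrm{KL}(Q\|P_0)$ is the entropy of the board given the seeds and the pinned data, so it is at most $B$. Moreover,
$$\log_2(1/p_0)=\log_2\frac{K}{s\ell^5}+\log_2\frac\ell2.$$
By (1), $E[E_QZ]\le(1-\pi-9\theta)N$. Markov's inequality shows that $E_QZ\le(1-\pi-8\theta)N$ with probability at least $\theta$.

Third, $E\,Q(\mathcal E^c)=P(\mathcal E^c)=O(N^{-10})$. Combining these facts with (7), we have with probability at least $\theta/2$
$$\mathcal I\le CN\ell,\qquad E_QZ\le(1-\pi-8\theta)N,\qquad Q(\mathcal E^c)\le N^{-3}.\tag{8}$$
Further conditioning can only decrease the expected conditional variance. It therefore suffices to prove $\mathrm{Var}_Q(v^TS)\ge cNs$ for each $Q$ satisfying (8). Fix such a $Q$. The $Q$-means of the counts in (E1)–(E3) exceed the stated bounds by at most $1$.

**Step 3: hidden observations of two types.** Let $d_{m\tau}$ be the $Q$-mean number of type-$\tau$ residuals in cell $m$ that belong to hidden triples. By (8),
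$$\sum_{m,\tau}d_{m\tau}\ge(\pi+7\theta)N,\qquad \sum_\tau d_{m\tau}\le3s.$$
Hence at least $\theta M/3$ cells have $\sum_\tau d_{m\tau}\ge(\pi+5\theta)s$.

In such a cell, the types with $d_{m\tau}\ge\theta s/T$ carry at least $(\pi+4\theta)s$ in total. By (E1), two of them are distinct and nonadjacent. Put $\gamma=\theta/(3T^2)$. By the pigeonhole principle, there are fixed such types $\tau,\tau'$ and at least $\gamma M$ *good* cells with
$$d_{m\tau}\ge\theta s/T,\qquad d_{m\tau'}\ge\theta s/T.$$

Split the machines at random into two groups $\mathcal A$ and $\mathcal B$. By (E2), one machine contributes at most $\ell+1$ to any $d_{m\tau}$. Chernoff's bound and a union bound give a split in which, for every good cell, $\mathcal A$ carries at least a quarter of $d_{m\tau}$ and $\mathcal B$ at least a quarter of $d_{m\tau'}$. Fix this split.

Group the cells into *blocks* of $L=\lceil32/\gamma\rceil$ consecutive cells, the last possibly shorter. There are at most $2M/L$ blocks. Within each block, pair off the good cells from left to right, discarding at most one. This gives
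$$m_1<m_1'<m_2<m_2'<\dots<m_J<m_J',\qquad J\ge\gamma M/4,$$
with $m_j$ and $m_j'$ in the same block. The number of blocks is at most $J/4$.

**Step 4: test functions.** Define
$$\phi_j=\sum_{\substack{k\in\mathcal A\\(k,m_j,\tau)\text{ hidden}}}(\zeta_{km_j\tau}-q_{km_j\tau}).$$
Define $\psi_j$ in the same way from $\mathcal B$, $m_j'$ and $\tau'$. Independence of the machines gives
$$\sum_jE_Q\phi_j^2\le N,\qquad\sum_jE_Q\psi_j^2\le N.\tag{9}$$

Introduce signed measures on $\{1,\dots,N\}\times\mathbb R$ by
$$\mu_j(\{i\}\times E)=E_Q[\phi_j1\{e_i\in E\}],\qquad \nu_j(\{i\}\times E)=E_Q[\psi_j1\{e_i\in E\}].$$
For a family $\mu=(\mu_j)$, write
$$[\mu]^2=\sum_{j,m}|\mu_j|(I_m)^2,$$
where $|\mu_j|(I_m)$ is the total variation over all indices $i$ and the cell $I_m$.

The $i$th component of $\mu_j$ vanishes unless the machine $k$ of $i$ occurs in $\phi_j$. In that case it equals $\alpha_{ji}-\alpha_{ji}'$, where
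$$\alpha_{ji}(E)=Q(\zeta_{km_j\tau}=1,\ e_i\in E),\qquad\alpha'_{ji}(E)=q_{km_j\tau}\,Q(e_i\in E).$$

Let $\mu_j^0$ be the restriction of $\mu_j$ to indices of type $\tau$ and to the cell $I_{m_j}$. There the difference equals $(1-q_{km_j\tau})Q(e_i\in E)$. By Step 3, $\mu_j^0$ is a positive measure with mass between $cs$ and $3s$.

Put $\mu_j^1=\mu_j-\mu_j^0$. In the following sums, $i$ ranges over the machines occurring in $\phi_j$, and type $\tau$ is omitted when $m=m_j$. By the Cauchy–Schwarz inequality,
$$|\mu_j^1|(I_m)^2\le2\sum_i(\alpha_{ji}+\alpha_{ji}')(I_m)\cdot\sum_i\int_{I_m}\Big(\sqrt{d\alpha_{ji}}-\sqrt{d\alpha_{ji}'}\Big)^2.$$
For these $i$, the event defining $\alpha_{ji}(I_m)$ requires a *different* observation of the same machine in $I_{m_j}$. Hence
$$\sum_i\alpha_{ji}(I_m)\le E_QU_{m_jm}\le C\eta s.$$
Since the triples are hidden, also $\sum_i\alpha_{ji}'(I_m)\le3\eta s$.

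Squared Hellinger distance is at most relative entropy. So, for fixed $j$ and $i$, the integrals above sum over $m$ to at most $I_Q(\zeta_{km_j\tau};e_i)$. It follows that $[\mu^1]^2\le C\eta s\,\mathcal I$. The same argument applies to $\nu$, and (8) gives
$$[\mu^0]^2+[\nu^0]^2\le CNs,\qquad[\mu^1]^2+[\nu^1]^2\le CNs\,\ell^{-3}.\tag{10}$$

**Step 5: singular values.** Let $\Gamma$ be the $J\times J$ matrix with entries $\Gamma_{jj'}=E_Q[v^TS\,\phi_j\psi_{j'}]$. Pairs within $\mathcal A$ or within $\mathcal B$ contribute zero, because the groups are independent and the test functions are centered. Therefore
$$\Gamma_{jj'}=\iint(x_i-x_{i'})\,\mathrm{sgn}(u-u')\,d\mu_j(i,u)\,d\nu_{j'}(i',u').$$
Let $\rho$ be the sum of the $Q$-laws of the unpinned residuals. It has no atoms and has mass at most $N$. It dominates the projections onto $\mathbb R$ of all $|\mu_j|$ and $|\nu_j|$. In particular, ties $u=u'$ can be ignored.

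Define the bilinear map $W$ by
$$W(\mu,\nu)_{jj'}=\iint(x_i-x_{i'})\,1\{u<u',\text{ same block}\}\,d\mu_j\,d\nu_{j'}.$$
The function $\mathrm{sgn}(u-u')+2\cdot1\{u<u',\text{ same block}\}$ depends only on the blocks of $u$ and $u'$. Thus
$$\Gamma=\Gamma_0-2W(\mu,\nu),$$
where row $j$ of $\Gamma_0$ is a fixed linear function of the integrals of $1$ and $x_i$ under $\mu_j$ over each block. Hence $\mathrm{rank}\,\Gamma_0\le J/2$.

The matrix $W(\mu^0,\nu^0)$ is block diagonal. Since the cells interlace, its blocks are upper triangular, and their size is at most $L$. Its entries are at most $Cs^2$ in absolute value. Its diagonal entries are at least $cws^2$ in absolute value, because $\tau$ and $\tau'$ are nonadjacent. Taking determinants block by block, we find that its smallest singular value is at least $c_1s^2$ for a constant $c_1>0$.

We bound the other three parts of $W(\mu,\nu)$ in the nuclear norm $\|\cdot\|_*$. Bisect each block repeatedly into intervals of equal $\rho$-mass, to depth $\lceil5\log_2N\rceil$. If $u<u'$ lie in one block, then either they share a final interval, or exactly one bisection puts $u$ on its left and $u'$ on its right.

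Shared final intervals contribute at most $CN^{-3}$ to each entry. For $b,b'\in\{0,1\}$, one level of bisections contributes to $W(\mu^b,\nu^{b'})$ a difference of two matrix products, one for $x_i$ and one for $x_{i'}$. The intervals of one level are disjoint, so the factors have Frobenius norms at most $C\sqrt L\,[\mu^b]$ and $C\sqrt L\,[\nu^{b'}]$. Therefore
$$\|W(\mu^b,\nu^{b'})\|_*\le C\ell\,[\mu^b][\nu^{b'}]+1.$$
By (10),
$$\|W(\mu,\nu)-W(\mu^0,\nu^0)\|_*\le CNs\,\ell^{-1/2}=o(Js^2).$$

Write $\sigma_r$ for the $r$th largest singular value, and take $r=\lfloor J/12\rfloor$. The last difference has $\sigma_{r+1}=o(s^2)$. Since $3r+r+J/2\le J$, Weyl's inequality gives
$$\sigma_{3r}(\Gamma)\ge2c_1s^2-o(s^2)\ge c_1s^2.\tag{11}$$

Finally, write $\Gamma=\Phi^*\mathcal T\Psi$. Here $\Phi$ and $\Psi$ map the $j$th unit vector to $\phi_j$ and $\psi_j$. The operator $\mathcal T:L^2(Q_{\mathcal B})\to L^2(Q_{\mathcal A})$ has kernel $v^TS-E_Qv^TS$, so its squared Hilbert–Schmidt norm is $\mathrm{Var}_Q(v^TS)$. Using (9) and $\sigma_r\le\|\cdot\|_{HS}/\sqrt r$, we get
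$$\sigma_{3r}(\Gamma)\le\sigma_r(\Phi)\,\sigma_r(\mathcal T)\,\sigma_r(\Psi)\le Nr^{-3/2}\,\mathrm{Var}_Q(v^TS)^{1/2}.$$
Since $r\ge cN/s$, comparison with (11) gives $\mathrm{Var}_Q(v^TS)\ge cNs$. ∎

### A.3 Proof of Theorem 2

By (A4), w.h.p. $\max_i|Y_i|\le N^{C}$ for a suitable $C$. The machines first check this with one bit each. If it fails, they output $0$ in part (a) and post all data in part (b). Otherwise each stored observation, and each local sum used below, has an exact description with $O(\ell)$ bits.

**Accuracy of Steps 1–2.** Suppose that $\|\tilde S(\beta)-S(\beta)\|\le N^2\kappa$ at the current iterate, with $\kappa\ge\ell^2/N^2$. By Lemma 1(c), the next iterate satisfies
$$\|\beta^+-\hat\beta\|\le\Big(1-\frac\lambda{2\Lambda}\Big)\|\beta-\hat\beta\|+C\kappa.\tag{12}$$
If this holds at every step, the descent ends within $C\kappa$ of $\hat\beta$.

From (2),
$$S_{\mathcal P}-\hat S_{\mathcal P}=\sum_{\{i,j\}\in\mathcal P}(1-\xi_i)(1-\xi_j)\,X_{ij}\,\mathrm{sgn}\,e_{ij}.$$
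Given the data, there are only polynomially many possible sets $\mathcal P$ and grid points $\beta$. By (I2), w.h.p. this difference has norm at most $C\ell^3|\mathcal P|^{1/2}$ for all of them. Lemma 1(d) accounts for the rounding of the data. Hence (12) gives $\|\beta^{(1)}-\hat\beta\|\le C\ell^3/N$.

In Step 2, $|\mathcal P|\le CNs$ by Lemma 1(a,d). Pairs outside $\mathcal P$ keep their order as long as $\|\beta-\beta^{(1)}\|\le ch$. In that region, (12) holds with $\kappa=C\ell^3\sqrt s\,N^{-3/2}$. By induction, all iterates stay within $C\ell^3/N=o(h)$ of $\hat\beta$, so they remain in the region. Thus w.h.p.
$$\|\beta^{(2)}-\hat\beta\|\le C\ell^3\sqrt s\,N^{-3/2}.\tag{13}$$
Since $\mathscr H$ is bounded, the mean squared error bound follows.

**Cost of Steps 1–2.** We first check that $S_{\mathcal P^c}(\beta^{(1)})$ is a sum of locally computable terms. In a continuous design it equals $\sum_iX_i(N_i^--N_i^+)$. Here $N_i^-$ and $N_i^+$ count the residuals at least two bins below and above $e_i$, and they can be read from the lists. In a categorical design, pairs of listed observations are evaluated from the board. A pair with one unlisted member is evaluated by the machine holding that member. Pairs of unlisted observations have $X_{ij}=0$.

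The subsample costs $O(N)$ bits on average. All local sums together cost $O(K\ell^2)=O(N)$ bits.

To encode its list, a machine separates the residuals into the $O(\ell)$ shells $2^r\le1+|e|<2^{r+1}$, $r\ge0$. For each shell it posts the number $n_r$ of listed residuals and the multiset of their bins. Shell $r$ meets at most $C2^r/h$ bins, and $n_r\le n\le1/h$. The multiset therefore takes at most
$$1+\log_2\binom{\lceil C2^r/h\rceil}{n_r}\le1+n_r\Big\{\log_2\frac Ks+r+C+\log_2\frac n{n_r}\Big\}$$
bits.

On each machine, $\sum_rn_r\log_2(n/n_r)\le Cn\log\ell$. Over all machines, the terms $rn_r$ sum to at most $\sum_i\log_2(C+|\epsilon_i|)$, which has mean $O(N)$. The shell counts and the categories add $O(N)$ bits. There are $(1-\pi+o(1))N$ listed observations, which proves (a).

**Step 3.** Take $s=\ell^7$. W.h.p. $\|\beta^{(2)}-\beta^{(1)}\|\le ch$, and if not, all data are posted. Given its old bin, each list entry then has $O(h/h')=O(\ell^8)$ possible new bins. Updating the entries in their existing order costs $O(N\log\ell)$ bits.

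By Lemma 1(a,d), w.h.p. $|\mathcal P'|\le CN/\ell$. Each machine sees from the board which of its observations have a listed neighbor, and posts them. In a second pass, the listed neighbors of the posted unlisted observations are posted. This costs $O(N)$ bits.

On the ball $\|\beta-\beta^{(2)}\|\le ch'$, the stored loss equals
$$\text{constant}-S_{\mathcal P'^c}(\beta^{(2)})^T\beta+\sum_{\{i,j\}\in\mathcal P'}|e_{ij}(\beta)|.$$
Terms with two unlisted members are constant, and all other terms are known. The master minimizes this function over the intersection of the ball with $\mathscr H$. By convexity, a minimizer in the open ball is a global minimizer. By (13) and Lemma 1(d), this case occurs w.h.p. Otherwise all data are posted, so the output is always exact.

With a prefix code for the integers, the total length never exceeds $CN\ell+C\sum_i\log(2+|Y_i|)$. By the Cauchy–Schwarz inequality, the exceptional events add $o(1)$ to the cost. This proves (b). ∎

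### A.4 Proof of Theorem 3

By assumption, $\ell=K^{o(1)}$. By Lemma 1(d), every lossless protocol has $E\|\tilde\beta-\hat\beta\|^2\le C\ell^4/N^4$. Theorem 1 with $s=\ell^7$ shows that, for each $\delta\in(0,1-\pi)$ and large $N$, its cost exceeds
$$(1-\pi-\delta)N\log_2(K/\ell^{12}).$$
Together with Theorem 2(b), this proves (a) and the case $t>1$ of (b).

Let $0<t<1$ and let $\delta$ be small. For the lower bound on $\mathcal R_N(t)$, apply Theorem 1 with
$$s=\ell^{-5}K^{1-t(1-\pi)/(1-\pi-\delta)}.$$
For the upper bound, apply Theorem 2(a) with $s=K^{1-t+\delta}$. Letting $\delta\downarrow0$ completes the proof. ∎
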